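# NESTING, NOT SELECTING: ONE GENERATOR FOR NOVELTY IN LANGUAGE GENERATION IN THE LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator has to find one new string per round, yet proofs of generatability usually have it first secure an inexhaustible supply. We give a shorter proof of the transfer theorem of *Spanning, Not Counting* (Anonymous, 2026), which characterizes uniform, non-uniform and limit generation when outputs must avoid the span of what has been said. The original proof builds five generators from three constructions. Ours has one rule: along an increasing chain of classes the sets of safe and novel strings are nested, so output a string from the last nonempty one. The rule selects no critical language, computes no dimension, and never asks whether a set is large. Three choices of chain give the three levels, whether or not the generator's own outputs count as said. We recover the theorem in full, including the optimal uniform threshold and the dichotomy for the core dimension. For a countable class the proof gives more: on a complete enumeration, the generator eventually succeeds at every round at which the target still contains a novel string.

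## 1 INTRODUCTION

A writer who faces a line of editors, and cannot tell which one matters, has a natural policy: among the things not yet said, say one that gets furthest down the line. The writer need not guess the right editor, or know how much more could be said tomorrow. We show that this policy accounts for every positive statement in a recent theorem on novelty in language generation.

Kleinberg & Mullainathan (2024) proved that unseen strings can be generated in the limit from any countable class of infinite languages. Raman et al. (2025) determined when a bounded number of examples is enough. Anonymous (2026), cited below as SNC, replaces "unseen" by "outside the span of the history" and shows how these results survive with finite cores in the role of finite sets. This *transfer theorem* is the main result of SNC. It consists of Theorem 4.1, Proposition 5.1 and Theorem 5.2 there, and we prove all three from the definitions.

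**One string is enough.** The original proof treats each level with its own construction. Uniform generation uses the safe zone. Non-uniform generation selects a subclass by comparing precomputed dimensions with the number of examples. Generation in the limit selects a critical language and proves that the selection eventually lies inside the target. The last two constructions are each run twice, once for each meaning of "said".

Both selections serve to reach a set that is inside the target and too large to be spanned. We reverse the order of the steps and remove the span first. What remains of the candidate sets is a finite nested sequence, and a single string lies in all its nonempty members. The generator can therefore serve every candidate at once. The analysis only has to show that one candidate inside the target is nonempty, and never has to know which set the output was drawn from (Table 1).

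*Table 1: Three constructions become three inputs to Lemma 3.1.*

| level | construction in SNC | chain used here |
|---|---|---|
| uniform | safe-zone generator | $\mathcal H,\mathcal H,\mathcal H,\dots$ |
| non-uniform | level selection, twice | the given chain |
| limit | critical languages, twice | $\{L_1\}\subseteq\{L_1,L_2\}\subseteq\cdots$ |

**Related work.** The definitions and theorems are those of SNC, whose proof is the only one we know for general spans. We also take from it the observations that a generator answering from the safe zone keeps its history there, and that showing a core exhausts a set. The lower bound, and the sorting of a class by thresholds, go back to Raman et al. (2025). We phrase the lower bound by giving one input to all targets, as Li et al. (2026, Theorem 2.3) do.

For plain novelty there are short proofs that avoid critical languages. Charikar & Pabbaraju (2025) intersect consistent languages greedily, keeping the intersection infinite, and Mehrotra et al. (2025) develop this into a general template. Closest to our rule, Kleinberg & Wei (2025, Theorem 2.1) take the longest initial run of consistent languages with infinite intersection. These arguments concern countable classes. Raman et al. (2025) handle increasing covers of arbitrary classes, and Li et al. (2026, Corollaries 5.1 and 5.3) reprove both cases by assigning finite witnesses to the languages. All of these proofs establish that the set they finally draw from is infinite. For spans this invariant must be chosen anew for each meaning of "said", and when own outputs count, the version that serves the non-uniform and limit levels does not give the uniform theorem.

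Testing a single safe zone for an unseen string is standard. Kleinberg et al. (2026) state the classical uniform generator that way, and they also maximize a weighted vote over unseen strings. Our contribution is to apply the nonemptiness test along a whole chain, which removes the invariant altogether. For plain novelty in the limit this is a small saving over Kleinberg and Wei. For the transfer theorem it lets one lemma, with no hypothesis on the span, do the work of all five generators.

## 2 MODEL

### 2.1 Languages and safe zones

Fix a countably infinite set $\mathcal X$ of strings and an enumeration of it. A *language* is an infinite subset of $\mathcal X$, and a *class* $\mathcal H$ is any set of languages. A *chain* is a sequence of classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. A finite set $S$ is *consistent* with $\mathcal H$ if some language of $\mathcal H$ contains it. Its *safe zone* is
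$$\langle S\rangle_{\mathcal H}=\bigcap\{L\in\mathcal H: S\subseteq L\},$$
where an empty intersection is $\mathcal X$. By definition the zone contains $S$ and lies in every language of $\mathcal H$ that contains $S$. It grows with $S$ and shrinks as $\mathcal H$ grows.

### 2.2 Spans and the three games

A *span* is a monotone map $\Psi$ on subsets of $\mathcal X$ such that $E\subseteq\Psi(E)$. A *generator* is a function from finite sequences of strings to strings. It reads a stream $x_1,x_2,\dots$ in a target $K\in\mathcal H$, possibly with repetitions, and outputs $\hat x_t$ after $x_1,\dots,x_t$. Write $S_t=\{x_1,\dots,x_t\}$. There are two conventions for the *history*:
$$E_t=S_t\quad\text{(examples only)},\qquad E_t=S_t\cup\{\hat x_1,\dots,\hat x_{t-1}\}\quad\text{(own outputs)}.$$
Put $B_t=\Psi(E_t)$. Round $t$ is a *success* if $\hat x_t\in K\setminus B_t$.

**Definition 2.1 (Games).** A generator has *threshold* $d\ge1$ on $K$ if, on every stream in $K$, each round with $|S_t|\ge d$ is a success. A class is

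- *uniformly generatable* if some generator has a common threshold on all its languages;
- *non-uniformly generatable* if some generator has a threshold on each of its languages;
- *generatable in the limit* if some generator fails only finitely often on each complete enumeration of each of its languages.

### 2.3 Cores and dimensions

A set $A$ is *finitely dominated* if $A\subseteq\Psi(F)$ for some finite $F$. Such an $F$ is a *finite core* of $A$ if also $F\subseteq A$. The span is *locally Noetherian* if all finitely dominated sets have finite cores.

**Definition 2.2 (Dimensions).** A *witness* for $\mathcal H$ is a consistent set whose safe zone has a finite core. The *core dimension* $\mathrm{Coredim}(\mathcal H)$ is the supremum of the sizes of witnesses, with $\sup\emptyset=0$. Requiring instead that the zone be finitely dominated defines $\mathrm{Domdim}(\mathcal H)$. Requiring that it be finite defines $\mathrm{Cdim}(\mathcal H)$.

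## 3 ONE PRINCIPLE: THE LAST NONEMPTY SET

In this section $B_t$ may be any set determined by the examples up to round $t$ and the outputs before it.

**Lemma 3.1 (Nesting).** *For every chain $(\mathcal H_n)$ there is a generator with the following properties at every round $t$ of every stream.*

(a) *If $n\le t$, the target belongs to $\mathcal H_n$, and $\langle S_t\rangle_{\mathcal H_n}\not\subseteq B_t$, then the round is a success.*

(b) *The output lies in $\langle S_t\rangle_{\mathcal H_1}$.*

*Proof.* Define the outputs by recursion on $t$. The sets $N_n=\langle S_t\rangle_{\mathcal H_n}\setminus B_t$ satisfy
$$N_1\supseteq N_2\supseteq\cdots\supseteq N_t.$$
**Output the first string of the last nonempty set; if all are empty, output $x_1$.** The output belongs to every nonempty $N_n$ with $n\le t$. This gives (a), because there $\emptyset\ne N_n\subseteq K\setminus B_t$. For (b), the output is in $N_1\cup\{x_1\}\subseteq\langle S_t\rangle_{\mathcal H_1}$. □

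## 4 THE UNIFORM LEVEL

**Theorem 4.1 (Uniform generation).** *Fix any span, any class $\mathcal H$ and either convention. For $d\ge1$, some generator has threshold $d$ on all of $\mathcal H$ if and only if $d>\mathrm{Coredim}(\mathcal H)$. Moreover, $\mathrm{Coredim}(\mathcal H)\in\{\mathrm{Cdim}(\mathcal H),\infty\}$.*

Thus uniform generation is equivalent to finite core dimension, and the optimal threshold is $\mathrm{Coredim}(\mathcal H)+1$. The case $d=1$ says that success at every round is equivalent to core dimension zero.

*Proof.* All zones are taken in $\mathcal H$.

*If.* Apply Lemma 3.1 to the constant chain. By (b), each earlier output $\hat x_s$ lies in $\langle S_s\rangle\subseteq\langle S_t\rangle$, so $E_t\subseteq\langle S_t\rangle$. If round $t$ fails, (a) with $n=1$ gives
$$E_t\subseteq\langle S_t\rangle\subseteq\Psi(E_t).$$
Then $S_t$ is a witness, so $|S_t|\le\mathrm{Coredim}(\mathcal H)<d$.

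*Only if.* If $d\le\mathrm{Coredim}(\mathcal H)$, take a witness $S$ with $|S|\ge d$ and a finite core $C$ of $\langle S\rangle$. List $S\cup C$ as $x_1,\dots,x_t$, and then repeat $x_1$ forever. This is a stream in every language of $\mathcal H$ that contains $S$, and there is at least one such language. A generator with threshold $d$ succeeds at round $t$ for all of them, so $\hat x_t\in\langle S\rangle\setminus B_t$. But $\langle S\rangle\subseteq\Psi(C)\subseteq B_t$.

*The dichotomy.* Every finite set is a core of itself, so $\mathrm{Cdim}\le\mathrm{Coredim}$. It remains to treat $0<\mathrm{Coredim}<\infty$. Take a largest witness $S$. If there were a string $y\in\langle S\rangle\setminus S$, then $S\cup\{y\}$ would lie in exactly the same languages as $S$ and would be a larger witness. Hence $\langle S\rangle=S$ is finite, and $\mathrm{Coredim}=|S|\le\mathrm{Cdim}$. □

## 5 THE OTHER LEVELS: BOTH HISTORIES AT ONCE

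With examples only, call a set *small* if it has a finite core, and write $\dim=\mathrm{Coredim}$. With own outputs, call it *small* if it is finitely dominated, and write $\dim=\mathrm{Domdim}$. In either case the finite set $E_t$ shows that
$$S_t\subseteq A\subseteq B_t\quad\Longrightarrow\quad A\text{ is small}.\tag{1}$$

**Theorem 5.1 (Non-uniform and limit generation).** *Fix any span, any class $\mathcal H$ and either convention.*

(a) (Non-uniform.) *If $\mathcal H$ is the union of a chain with every $\dim(\mathcal H_n)$ finite, it is non-uniformly generatable. If it is non-uniformly generatable, it is the union of a chain with every $\mathrm{Coredim}(\mathcal H_n)$ finite.*

(b) (Limit.) *If $\mathcal H$ is countable and none of its languages is small, it is generatable in the limit. If one of its languages has a finite core, it is not.*

(c) (Characterizations.) *Suppose that only examples count, or that the span is locally Noetherian. Then "small" means "has a finite core" and $\dim=\mathrm{Coredim}$, so (a) is an equivalence, as is (b) for countable classes. A countable class is then non-uniformly generatable if and only if all its finite subclasses have finite core dimension.*

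*Proof.* (a) Apply Lemma 3.1 to the given chain. Let the target be in $\mathcal H_n$ and let $|S_t|\ge\max\{n,\dim(\mathcal H_n)+1\}$. Then $n\le t$ and $\langle S_t\rangle_{\mathcal H_n}$ is not small. By (1) this zone is not contained in $B_t$, so the round is a success.

Conversely, given a non-uniform generator, let $\mathcal H_n$ consist of the languages of $\mathcal H$ on which it has threshold $n$. These classes form a chain with union $\mathcal H$, and $\mathrm{Coredim}(\mathcal H_n)<n$ by Theorem 4.1.

(b) We may assume $\mathcal H\ne\emptyset$. List it as $L_1,L_2,\dots$, with repetitions if it is finite, and apply Lemma 3.1 to $\mathcal H_n=\{L_1,\dots,L_n\}$. Consider a complete enumeration of $K=L_n$. Each of $L_1,\dots,L_n$ either contains $K$ or eventually misses an example, and $K$ is one of them. Therefore
$$\langle S_t\rangle_{\mathcal H_n}=K\qquad\text{for all large }t.\tag{2}$$
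As $K$ is not small, (1) gives $K\not\subseteq B_t$, so all large rounds are successes.

If instead $K$ has a finite core $C$, then $K\subseteq\Psi(C)\subseteq B_t$ once $C$ has been enumerated, and every generator fails from then on.

(c) The first assertion holds by the definitions. If all finite subclasses of a countable class have finite core dimension, apply (a) to the chain $\{L_1,\dots,L_n\}$. Conversely, the largest of a generator's thresholds on a finite subclass is a common threshold for that subclass, and Theorem 4.1 applies. □

This proves the transfer theorem for general spans. Since (2) identifies the target itself as a candidate, the same argument gives a statement that needs no hypothesis on the languages.

**Corollary 5.2 (Success whenever a novel string remains).** *Fix any span, any countable class and either convention. There is a generator that, on each complete enumeration of each target $K$, succeeds at every sufficiently late round with $K\not\subseteq B_t$.*

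*Proof.* Combine (2) with Lemma 3.1(a). □

## 6 MATROIDS

The last clause of SNC's Theorem 5.2 specializes the result to matroids. A *finitary matroid* is an idempotent span $\mathrm{cl}$ in which the span of a set is the union of the spans of its finite subsets, and which satisfies *exchange*: if $a\in\mathrm{cl}(F\cup\{f\})\setminus\mathrm{cl}(F)$, then $f\in\mathrm{cl}(F\cup\{a\})$. The *rank* of $A$ is the least size of a finite $F$ with $A\subseteq\mathrm{cl}(F)$, or infinity if there is none. So finite rank means finitely dominated. We need only one step of the classical Steinitz exchange argument (see Oxley, 2011).

**Proposition 6.1 (Matroids).** *Every finitary matroid is locally Noetherian. Consequently, under either convention, a countable class is generatable in the limit if and only if all its languages have infinite rank.*

*Proof.* Let $A$ have finite rank. Choose a finite $F$ with $A\subseteq\mathrm{cl}(F)$ and $|F\setminus A|$ least. Suppose $f\in F\setminus A$, and put $F'=F\setminus\{f\}$. By minimality some $a\in A$ lies outside $\mathrm{cl}(F')$. Exchange gives $f\in\mathrm{cl}(F'\cup\{a\})$, and so $A\subseteq\mathrm{cl}(F)\subseteq\mathrm{cl}(F'\cup\{a\})$. This contradicts minimality. Hence $F\subseteq A$ is a finite core, and the second assertion follows from Theorem 5.1(b). □

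## 7 DISCUSSION

Cores and dimensions determine when a novel safe string exists, but the generator needs neither in order to find one. In our proof they appear only in the analysis, which is why the same rule works at every level and under both conventions. As in SNC, generators are arbitrary functions, and we make no claim that the nonemptiness test is computable. We have not revisited that paper's separating examples or its structural results on closure spaces.

**Open problems.** With own outputs and a span that is not locally Noetherian, the gap between the necessary and sufficient conditions of Theorem 5.1 is the one SNC leaves. Corollary 5.2 locates the difficulty for countable classes: our generator can fail in the limit only if its history comes to span the target itself. Can the choice of chain, and of the string within the last nonempty set, be made to avoid this whenever some generator does?

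## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Every proof is given in full after its statement. No proof relies on a cited result or on a computation. Appendix A matches the statements with those of SNC.

## A THE MAP OF RESULTS

| statement in SNC | proved here in |
|---|---|
| Theorem 4.1: characterization, optimal threshold, success at every round, dichotomy | Theorem 4.1, own outputs |
| Proposition 5.1: uniform level | Theorem 4.1, examples only |
| Proposition 5.1: non-uniform and limit levels | Theorem 5.1, examples only |
| Proposition 5.1: agreement of the two conventions | Theorems 4.1 and 5.1(c) |
| Theorem 5.2(a): limit level | Theorem 5.1(b),(c), own outputs |
| Theorem 5.2(b): non-uniform level and finite subclasses | Theorem 5.1(a),(c), own outputs |
| Theorem 5.2: matroids | Proposition 6.1 |

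Our notation differs from SNC's in two ways. We identify a hypothesis with its language, and we give an inconsistent set the safe zone $\mathcal X$ instead of $\bot$. Neither change affects the games or the dimensions, which involve only consistent sets.
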